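\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\midr}{mid}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Learning-based Prescribed-Time Safety from a Single Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter with a deadline must keep a safe state safe and bring an unsafe state back in time. Huang et al.\ showed that a filter built from Gaussian process regression and time-varying control barrier functions does both with high probability. Their theorem concerns systems in controllable canonical form that evolve in a compact domain, with a Lipschitz uncertainty drawn from the Gaussian process prior, suitable gains, and a feasible quadratic program. This paper gives a shorter proof under the same hypotheses and with the same probability. The sum of the squared violations of the barrier functions satisfies one scalar linear differential inequality, and both guarantees are read off from it. This replaces the two backward inductions, the iterated integrals and the auxiliary gains of the original proof.
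\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tate} constraints often come with a time window. If the constraint holds when the window opens, it should hold throughout. If it does not, it should be restored by the time the window closes. Together, these two requirements are called prescribed-time safety (PTSf).

For constraints of high relative degree, the usual tool is a chain of control barrier functions (CBFs), each obtained by differentiating the previous one. The chain, and the rule for choosing its gains from the initial state, go back to the nonovershooting design of Krsti\'c and Bement \cite{KB}. Abel et al.\ \cite{Abel} combined it with the blow-up gains of prescribed-time stabilization \cite{Song}. They proved safety from a safe initial state by backward induction and variation of constants. More recent methods obtain recovery by a deadline from a shrinking tube \cite{Tubes} or by tracking a barrier profile \cite{Exact}, but these are different controllers from the one studied here.

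When part of the dynamics is unknown, Gaussian process (GP) regression supplies a model with a uniform error bound \cite{Srinivas,Lederer}, which can serve as a margin in the CBF constraint \cite{Jagtap}. Huang et al.\ \cite{Huang} added this margin to the prescribed-time chain and established PTSf for both safe and unsafe initial states. Their proof integrates the chain one equation at a time. For unsafe initial states, it introduces sign-dependent auxiliary gains and estimates iterated integrals by backward induction. A second backward induction treats safe initial states.

In this paper, we prove the theorem of \cite{Huang}, under its original hypotheses, without solving any equation of the chain. Let $V$ be the sum of the squared negative parts of the barrier functions, $c$ the smallest gain, and $\varphi$ the blow-up function. Whenever the GP error bound holds, the filter enforces
\[
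\dot V\le 2(1-c\varphi)V .
\]
So $V$ stays at zero if it starts there. It tends to zero at the deadline in every case, because the integral of $\varphi$ diverges.

The ingredients have precedents. Multiplying a differential inequality by a negative part is Stampacchia's truncation method for maximum principles \cite[Sec.~10.2]{Brezis}. For relative degree one, Xu et al.\ \cite{Xu} use the negative part of the barrier as a Lyapunov function. Lyapunov inequalities with a blow-up gain appear in \cite{Song}. Closest to our argument, Tan et al.\ \cite{Tan} study the distance $\sqrt V$ of the barrier vector from the nonnegative orthant, for time-invariant nonlinear chains. They prove asymptotic stability by a vector comparison lemma and induction along the chain. Our contribution is the observation that, for the chain of \cite{Huang}, differentiating $V$ directly settles both cases at once.

Section~\ref{sec:setting} recalls the setting, and Section~\ref{sec:main} contains the theorem and its proof. The GP error bound, which \cite{Huang} quotes without proof, is also derived so that the paper is self-contained. Section~\ref{sec:example} compares the resulting estimate with an exact solution, and Section~\ref{sec:conclusion} concludes.

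\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{System Description}

The system considered in \cite{Huang} is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot{\bm x}_i&=\bm x_{i+1},\qquad i=1,\dots,n-1,\\
\dot{\bm x}_n&=\bm f(\bm x)+\bm g(\bm x)\bm u+\bm d(\bm x).
\end{aligned}
\end{equation}
Here $\bm x_i\in\mathbb R^m$, the state $\bm x=(\bm x_1,\dots,\bm x_n)$ lies in a compact set $\mathbb X\subset\mathbb R^{mn}$, and $\bm u\in\mathbb U\subseteq\mathbb R^m$. The maps $\bm f$ and $\bm g$ are known and locally Lipschitz, whereas $\bm d=(d_1,\dots,d_m)$ is unknown.

\begin{assumption}\label{as:g}
The matrix $\bm g(\bm x)$ is invertible on $\mathbb X$.
\end{assumption}

This assumption bears on the feasibility of the filter. Feasibility is a separate hypothesis of the theorem, so the proof will not need it.

\begin{assumption}\label{as:data}
Measurements $\bm y^{(k)}=\bm d(\bm x^{(k)})+\bm\epsilon^{(k)}$ are available at given points $\bm x^{(1)},\dots,\bm x^{(N)}$. The noise vectors are i.i.d.\ centered Gaussian with covariance $\mathrm{diag}(\sigma_{o,1}^2,\dots,\sigma_{o,m}^2)$, where $\sigma_{o,j}>0$.
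\end{assumption}

\subsection{Prescribed-Time Safety (PTSf)}

Let $h:\mathbb R^m\to\mathbb R$ be $n$ times differentiable, and let $\mathcal C=\{\bm x\in\mathbb X:h(\bm x_1)\ge0\}$ be the safe set. Fix an initial time $t_0$ and a duration $T_{\rm pre}>0$, and put $T^*=t_0+T_{\rm pre}$.

\begin{definition}[Safe initial state]\label{def:safe}
A trajectory with $\bm x(t_0)\in\mathcal C$ is PTSf if $h(\bm x_1(t))\ge0$ for all $t\in[t_0,T^*)$.
\end{definition}

\begin{definition}[Unsafe initial state]\label{def:unsafe}
A trajectory with $\bm x(t_0)\notin\mathcal C$ is PTSf if $h(\bm x_1(T^*))\ge0$.
\end{definition}

As in \cite{Huang}, these definitions presuppose a solution of \eqref{eq:sys} on the time window, with values in $\mathbb X$, where the dynamics are defined. The value $\bm x_1(T^*)$ is the limit from the left. For $n\ge2$ this limit exists automatically, since $\dot{\bm x}_1=\bm x_2$ is bounded. We write the proof for differentiable solutions. If $h\in C^n$, it also covers locally absolutely continuous solutions, with derivatives taken almost everywhere.

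\section{Learning-based Control with Prescribed-Time Safety}\label{sec:main}

We first describe the learned model and its error bound, and then analyze the filter.

\subsection{Gaussian Process Regression}

Given a kernel $\kappa_j$, let $\bm K_j=[\kappa_j(\bm x^{(k)},\bm x^{(l)})]_{k,l}$, $\bm k_j(\bm x)=[\kappa_j(\bm x^{(k)},\bm x)]_k$ and $\bm y_j=[y_j^{(k)}]_k$. The posterior mean and variance of $d_j$ are
\begin{align*}
\mu_j(\bm x)&=\bm k_j(\bm x)^\top(\bm K_j+\sigma_{o,j}^2\bm I)^{-1}\bm y_j,\\
\sigma_j^2(\bm x)&=\kappa_j(\bm x,\bm x)-\bm k_j(\bm x)^\top(\bm K_j+\sigma_{o,j}^2\bm I)^{-1}\bm k_j(\bm x).
\end{align*}
The next assumption spells out the model of \cite[Sec.~III-A]{Huang}, which follows \cite{Lederer}.

\begin{assumption}\label{as:gp}
Each $d_j$ is a sample of $\mathcal{GP}(0,\kappa_j)$, independent of the noise. On $\mathbb X$, the functions $d_j$, $\mu_j$ and $\sigma_j$ have Lipschitz constants $L_{d,j}$, $L_{\mu,j}$ and $L_{\sigma,j}$.
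\end{assumption}

Thus $d_j-\mu_j$ is a centered Gaussian process with standard deviation $\sigma_j$, whether or not one conditions on $\bm y_j$. Let $p=mn$, and let $\ell_1,\dots,\ell_p$ be the side lengths of the bounding box of $\mathbb X$. For $\tau>0$ and $\delta\in(0,1)$, the margin $\eta_j$ used in \cite{Huang} is given by
\begin{gather*}
M=\prod_{k=1}^{p}\Big(1+\frac{\sqrt p\,\ell_k}{2\tau}\Big),\qquad \beta=2\log\frac{M}{\delta^{p}},\\
\eta_j(\bm x)=\sqrt\beta\,\sigma_j(\bm x)+\big(L_{d,j}+L_{\mu,j}+\sqrt\beta L_{\sigma,j}\big)\tau .
\end{gather*}
The following bound and its grid argument come from \cite{Srinivas,Lederer}. We write $\Phi$ for the standard normal distribution function.

\begin{lemma}\label{lem:gp}
Under Assumptions~\ref{as:data} and~\ref{as:gp}, for each $j$,
\[
\Pr\{|d_j-\mu_j|\le\eta_j\text{ on }\mathbb X\}\ge1-\delta .
\]
\end{lemma}

\begin{IEEEproof}
Drop the index $j$, and put $b=\sqrt\beta$ and $L=L_d+L_\mu+bL_\sigma$. The functions $F_\pm=\pm(d-\mu)-b\sigma$ are $L$-Lipschitz, and the event in question is that both are at most $L\tau$ on $\mathbb X$.

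Cut the bounding box into at most $M$ closed cells with sides at most $2\tau/\sqrt p$. Each cell lies within distance $\tau$ of its center. For each sign and each nonempty intersection $S$ of $\mathbb X$ with a cell, there is a random variable $Z$ with
\begin{equation}\label{eq:cell}
\max_S F_\pm\le Z+L\tau,\qquad \Pr\{Z>0\}\le1-\Phi(b).
\end{equation}
If $\mathbb X$ is convex, for instance a box, take $Z=F_\pm(\bm z)$, where $\bm z$ is the projection of the center onto $\mathbb X$. The projection is nonexpansive, so $S$ lies within $\tau$ of $\bm z$. The Appendix supplies $Z$ for nonconvex $\mathbb X$. The probability that some $Z$ is positive is at most $2M(1-\Phi(b))\le Me^{-\beta/2}=\delta^p\le\delta$.
\end{IEEEproof}

\subsection{PTSf Analysis with Learning Uncertainty}

The design of \cite{Huang} uses, for a parameter $\alpha\ge0$, the blow-up function
\begin{equation}\label{eq:phi}
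\varphi(t)=\frac{T_{\rm pre}^2}{(T^*-t)^2}+\alpha(t-t_0)^2 .
\end{equation}
This is \cite[Eq.~(7)]{Huang} with the fraction divided out. Note that $\varphi>0$, $\varphi(t_0)=1$ and $\int_{t_0}^{T^*}\varphi=\infty$. With gains $c_1,\dots,c_n>0$, the barrier functions are
\begin{equation}\label{eq:chain}
h_1=h(\bm x_1),\qquad h_{i+1}=\dot h_i+c_i\varphi h_i,\quad i=1,\dots,n,
\end{equation}
where the dot is the total derivative along \eqref{eq:sys}. For $i\le n$, $h_i$ is a known differentiable function of $(t,\bm x_1,\dots,\bm x_i)$. We write $h_i(t)$ for its value along a trajectory.

Only $h_{n+1}$ involves $\bm u$ and $\bm d$. Replacing $\bm d$ by $\bm\mu=(\mu_1,\dots,\mu_m)$ and subtracting a margin gives
\begin{align*}
h_{n+1}^*={}&\frac{\partial h_n}{\partial t}+\sum_{i=1}^{n-1}\frac{\partial h_n}{\partial\bm x_i}\bm x_{i+1}+c_n\varphi h_n\\
&+\frac{\partial h_n}{\partial\bm x_n}(\bm f+\bm g\bm u+\bm\mu)-\sum_{j=1}^m|a_j|\eta_j ,
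\end{align*}
where $a_j=\partial h_n/\partial x_{n,j}$. A nominal input $\bm u_{\rm nom}$ is filtered through the quadratic program (QP)
\begin{equation}\label{eq:qp}
\begin{aligned}
\bm u_{\rm safe}={}&\argmin_{\bm u\in\mathbb U}\|\bm u-\bm u_{\rm nom}\|^2\\
&\text{s.t.}\quad h_{n+1}^*(t,\bm x,\bm u)\ge0 .
\end{aligned}
\end{equation}

\begin{theorem}[{Huang et al.\ \cite[Th.~1]{Huang}}]\label{thm}
Let Assumptions~\ref{as:g}--\ref{as:gp} hold, and let $\tau>0$ and $\delta\in(0,1/m)$. Suppose that $c_n>0$ and
\begin{equation}\label{eq:gain}
c_i>\max\{0,-\dot h_i(t_0)/h_i(t_0)\},\quad i=1,\dots,n-1,
\end{equation}
which presupposes nonzero denominators. Suppose also that the QP \eqref{eq:qp} is feasible for all $\bm x\in\mathbb X$ and $t\in[t_0,T^*)$. Then, with probability at least $1-m\delta$, every trajectory of \eqref{eq:sys} in $\mathbb X$ from $\bm x(t_0)$ under $\bm u=\bm u_{\rm safe}$ is PTSf in the sense of Definitions~\ref{def:safe} and~\ref{def:unsafe}.
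\end{theorem}

\begin{IEEEproof}
The first step is the same as in \cite{Jagtap,Huang}. By Lemma~\ref{lem:gp} and a union bound, with probability at least $1-m\delta$ we have $|d_j-\mu_j|\le\eta_j$ on $\mathbb X$ for all $j$. On this event, the constraint in \eqref{eq:qp} gives
\begin{equation}\label{eq:top}
h_{n+1}=h_{n+1}^*+\sum_{j=1}^m\big(a_j(d_j-\mu_j)+|a_j|\eta_j\big)\ge0 .
\end{equation}

Now let $v_i=\max\{0,-h_i\}$, so that $v_{n+1}=0$, and put
\[
V=v_1^2+\dots+v_n^2,\qquad c=\min\{c_1,\dots,c_n\}.
\]
The function $s\mapsto\max\{0,-s\}^2$ is $C^1$, with derivative $-2\max\{0,-s\}$. Using \eqref{eq:chain}, $v_ih_i=-v_i^2$ and $-h_{i+1}\le v_{i+1}$, we find
\begin{equation}\label{eq:key}
\begin{aligned}
\tfrac12\dot V&=\sum_{i=1}^n v_i\,(c_i\varphi h_i-h_{i+1})\\
&\le-c\varphi V+\sum_{i=1}^n v_iv_{i+1}\le(1-c\varphi)V,
\end{aligned}
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Hence $V(t)\exp\big(-2\int_{t_0}^t(1-c\varphi)\big)$ is nonincreasing. Since $h_1\ge-\sqrt V$, for $t\in[t_0,T^*)$ we obtain
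\begin{equation}\label{eq:bound}
h(\bm x_1(t))\ge-\sqrt{V(t_0)}\,\exp\Big(t-t_0-c\int_{t_0}^t\varphi\Big).
\end{equation}

As $t\uparrow T^*$, the right side tends to $0$, which gives Definition~\ref{def:unsafe}. By \eqref{eq:gain} and $\varphi(t_0)=1$, each $h_{i+1}(t_0)$ with $i<n$ is a positive multiple of $h_i(t_0)$. A safe initial state therefore has $V(t_0)=0$, and \eqref{eq:bound} gives Definition~\ref{def:safe}.
\end{IEEEproof}

The two displays \eqref{eq:key} and \eqref{eq:bound} and the closing paragraph take the place of \cite[Eqs.~(18)--(29)]{Huang}. Unequal gains cause no difficulty because $c_i$ multiplies only $-v_i^2$, whose sign is fixed. The following remarks are not needed for Theorem~\ref{thm}.

\begin{remark}
The gain rule \eqref{eq:gain} was used only to obtain $V(t_0)=0$. Recovery therefore holds for arbitrary positive gains, and safety on the whole window holds whenever $h_1(t_0),\dots,h_n(t_0)\ge0$. If several barrier constraints are imposed in one feasible QP, the proof applies to each on the same event, so the probability is still at least $1-m\delta$.
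\end{remark}

\begin{remark}
The proof in \cite{Huang} also asserts two facts beyond the statement of the theorem, and both follow on the same event. First, from a safe initial state we have $h_2\ge0$. Then $h_1\exp(c_1\int_{t_0}^t\varphi)$ is nondecreasing, so $h_1(t)\ge h_1(t_0)\exp(-c_1\int_{t_0}^t\varphi)$.

Second, a trajectory that continues in $\mathbb X$ under the same filter after $T^*$ remains safe. For $T^*<s<t$, inequality \eqref{eq:key} gives
\[
V(t)\le V(s)\exp\Big(2(t-s)-2c\int_s^t\varphi\Big).
\]
Each $h_i$ with $i\le n$ is a polynomial in $\varphi$ and its derivatives, with coefficients bounded on $\mathbb X$. So $V(s)$ grows at most like a power of $1/(s-T^*)$ as $s\downarrow T^*$, whereas $\int_s^t\varphi=T_{\rm pre}^2/(s-T^*)+O(1)$. Letting $s\downarrow T^*$ yields $V(t)=0$.
\end{remark}

\section{Analytical Evaluation}\label{sec:example}

A closed-form example shows how little is lost in \eqref{eq:bound}. Take the double integrator $\ddot x_1=u$ with $\mathbb U=\mathbb R$, $h=x_1$ and no uncertainty, so that $d=\mu=\eta=0$. Let $t_0=\alpha=0$, $T_{\rm pre}=c_1=c_2=1$ and $\bm x(0)=(-1,0)$. These values satisfy \eqref{eq:gain}. The curve
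\[
x_1(t)=-(1+t)\,e^{-t/(1-t)}
\]
has $h_2=-e^{-t/(1-t)}$ and $h_3=0$. If $u_{\rm nom}$ is its second derivative and $\mathbb X$ is a large enough box, it is a closed-loop trajectory. Estimate \eqref{eq:bound} reads
\[
x_1(t)\ge-\sqrt2\,e^{t}\,e^{-t/(1-t)},
\]
which is within a factor of $2$ of the exact value on $[0,1)$. The state is unsafe at every $t<1$ and reaches the boundary at $t=1$. Hence, in this example, recovery occurs exactly at the deadline and with no safety margin.

\section{Conclusions}\label{sec:conclusion}

The prescribed-time safety theorem of Huang et al.\ follows from the GP error bound and one differential inequality for the total squared violation of the barrier chain. The gain rule makes this violation zero at a safe initial state, and the blow-up gain drives it to zero from an unsafe one. As in the original result, feasibility of the QP and the existence of the trajectory in $\mathbb X$ are hypotheses.

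\appendix[The Error Bound on Nonconvex Domains]

A nonconvex $\mathbb X$ may contain no point within $\tau$ of all of $S$. To obtain \eqref{eq:cell} with unchanged constants, we use the midrange
\[
\midr_S F=\tfrac12\big(\max_SF+\min_SF\big),
\]
which is odd and monotone in $F$, and take $Z=\midr_SF_\pm$. Since $S$ has diameter at most $2\tau$, the first inequality in \eqref{eq:cell} holds.

For the second, we use the Gaussian isoperimetric inequality \cite{Borell,ST}: if a Borel set in $\mathbb R^k$ has standard Gaussian measure at least $1/2$, then its Euclidean $b$-neighborhood has measure at least $\Phi(b)$.

Let $S'\subset S$ be finite and nonempty. On $S'$, represent $\pm(d-\mu)(\bm x)$ in law as $\langle\bm q_{\bm x},\bm w\rangle$, where $\bm w$ is a standard Gaussian vector and $\|\bm q_{\bm x}\|=\sigma(\bm x)$. By oddness, the set
\[
A=\{\bm w:\midr_{\bm x\in S'}\langle\bm q_{\bm x},\bm w\rangle\le0\}
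\]
has measure at least $1/2$. If $\|\bm w-\bm w'\|\le b$ for some $\bm w'\in A$, then $\langle\bm q_{\bm x},\bm w\rangle-b\sigma(\bm x)\le\langle\bm q_{\bm x},\bm w'\rangle$ on $S'$. Monotonicity then gives $\midr_{S'}F_\pm\le0$. Thus
\[
\Pr\{\midr_{S'}F_\pm>0\}\le1-\Phi(b).
\]
Finally, let $S'$ run through an increasing sequence of finite sets whose union is dense in $S$. The midranges converge to $Z$ by continuity, and Fatou's lemma gives $\Pr\{Z>0\}\le1-\Phi(b)$.

\begin{thebibliography}{99}

\bibitem{KB}
M.~Krsti\'c and M.~Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~51, no.~12, pp.~1938--1943, 2006.

\bibitem{Abel}
I.~Abel, D.~Steeves, M.~Krsti\'c, and M.~Jankovi\'c, ``Prescribed-time safety design for a chain of integrators,'' in \emph{American Control Conference}, 2022, arXiv:2201.09447.

\bibitem{Song}
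Y.~Song, Y.~Wang, J.~Holloway, and M.~Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{Tubes}
D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti, ``Constricting tubes for prescribed-time safe control,'' arXiv:2603.17003, 2026.

\bibitem{Exact}
Y.~Chen, C.~G. Cassandras, W.~Xiao, and A.~Li, ``Exact-time safety recovery using time-varying control barrier functions with optimal barrier tracking,'' arXiv:2603.19119, 2026.

\bibitem{Srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Transactions on Information Theory}, vol.~58, no.~5, pp.~3250--3265, 2012.

\bibitem{Lederer}
A.~Lederer, J.~Umlauft, and S.~Hirche, ``Uniform error bounds for Gaussian process regression with application to safe control,'' \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

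\bibitem{Jagtap}
P.~Jagtap, G.~J. Pappas, and M.~Zamani, ``Control barrier functions for unknown nonlinear systems using Gaussian processes,'' in \emph{59th IEEE Conference on Decision and Control}, 2020, pp.~3699--3704.

\bibitem{Huang}
T.-Y. Huang, S.~Zhang, X.~Dai, A.~Capone, V.~Todorovski, S.~Sosnowski, and S.~Hirche, ``Learning-based prescribed-time safety for control of unknown systems with control barrier functions,'' arXiv:2403.08054, 2024.

\bibitem{Brezis}
H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{Xu}
X.~Xu, P.~Tabuada, J.~W. Grizzle, and A.~D. Ames, ``Robustness of control barrier functions for safety critical control,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~27, pp.~54--61, 2015.

\bibitem{Tan}
X.~Tan, W.~Shaw Cortez, and D.~V. Dimarogonas, ``High-order barrier functions: Robustness, safety and performance-critical control,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~6, 2022, arXiv:2104.00101.

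\bibitem{Borell}
C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Inventiones Mathematicae}, vol.~30, pp.~207--216, 1975.

\bibitem{ST}
V.~N. Sudakov and B.~S. Tsirelson, ``Extremal properties of half-spaces for spherically invariant measures,'' \emph{Journal of Soviet Mathematics}, vol.~9, pp.~9--18, 1978.

\end{thebibliography}
\end{document}
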